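\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}\def\E{\mathbb{E}}\def\F{\mathbb{F}}
\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}
\def\Ac{\mathcal{A}}\def\Fc{\mathcal{F}}\def\Lc{\mathcal{L}}
\def\one{\mathbf{1}}\def\eps{\varepsilon}
\def\ep{\hbox{ }\hfill$\Box$\par\medskip}

\begin{document}
\title{Hedging and optimal investment with a small default probability\\ under a random discrete order flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An investor observes and trades several assets only at the arrival times of an order flow of intensity $k\lambda$. She must stay solvent and cover a bounded Lipschitz liability with probability at least $1-\eps_k$. The log-prices follow a smooth uniformly elliptic diffusion, and $\lambda$ may depend on the prices and increase to infinity at the horizon. We identify the limit of this market when $k\to\infty$ and $\eps_k=e^{-(r+o(1))\sqrt k}$. Trading becomes continuous, but the portfolio must withstand price gaps of total length less than $r$ in an Agmon metric attached to the order flow. The minimal capital converges to the smallest supersolution of a nonlocal system of linear inequalities. Above this capital, the maximal expected utility converges to the value of a Merton problem with gap constraints. This holds for concave utilities which are finite at zero, under a growth condition and a growing position limit if the utility is unbounded. Without liability, the constraint sets shrink from the whole space to the no-short sale set as $r$ goes from $0$ to $\infty$. In the Black-Scholes model with constant intensity, the capital needed for a put or a call is the Black-Scholes price with an exponentially distributed additional variance.
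\end{abstract}

\vspace{3mm}
\noindent{\bf Key words:} illiquid market, random trading times, quantile hedging, gap risk, large deviations, Agmon metric.

\vspace{3mm}
\noindent{\bf MSC Classification (2020):} 91G10, 91G20, 60F10, 93E20.

\vspace{3mm}
\noindent{\bf JEL Classification:} G11, G13, C61.

\newpage

\section{Introduction}

In a thin market an investor cannot choose when to trade. Quotes arrive at random, and a position taken at one quote has to be carried until the next. Gassiat, Pham and S\^{\i}rbu \cite{gps} studied optimal investment in such a market, with prices seen only at the quotes and an order flow which accelerates near the horizon. They proved that the friction leaves a trace even when the intensity tends to infinity: the limit is the Merton problem without short sales or borrowing. The reason is that wealth must stay nonnegative with probability one, while the return between two quotes can take any value above $-1$.

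This constraint is the same for a contract quoted once a week and for one quoted every second. Margin and capital rules, however, ask for solvency at a high confidence level, and what they allow should depend on the order flow. Which liquid market does the illiquid one approximate when default is tolerated with a small probability?

We answer this question for smooth uniformly elliptic diffusion models, bounded Lipschitz liabilities, and intensities $k\lambda(t,y)$ which may depend on the log-price $y$. The precise assumptions are in Section 2. The relevant default probabilities are $e^{-r\sqrt k}$. At this scale the order flow survives as a metric $\varrho_t$ on log-prices, with length element $\sqrt{2\lambda}\,|\sigma^{-1}dy|$, and $r$ acts as a budget for price gaps measured in this metric. Theorem \ref{thmcap} shows that the minimal capital converges to the smallest function $u(t,y,r)$ which superhedges the liability in the frictionless market and satisfies
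\[
u(t,y,r)+\sum_i\partial_{y_i}u(t,y,r)\,(e^{z_i-y_i}-1)\ \ge\ u\big(t,z,r-\varrho_t(y,z)\big)\quad\mbox{when }\varrho_t(y,z)<r .
\]
Theorem \ref{thminv} gives the corresponding limit for optimal investment, under assumption {\bf (HU)} on the utility. With one asset, deterministic coefficients and no liability, the limit is the Merton problem in which the proportion $\pi$ of wealth in the stock satisfies
\begin{equation}\label{interval}
-\frac{1}{e^{\rho(t)}-1}\ \le\ \pi_t\ \le\ \frac{1}{1-e^{-\rho(t)}},\qquad \rho(t)=\frac{r\,\sigma(t)}{\sqrt{2\lambda(t)}} .
\end{equation}
The interval $[0,1]$ of \cite{gps} is the endpoint $r=\infty$ of this family. For constant $\sigma$ and $\lambda$, the limiting capital for a put or a call is the Black-Scholes price averaged over an additional variance, which is exponential with mean $8\sinh^2(\rho/2)$. Unlike \cite{gps}, we need neither independent increments nor independence between prices and arrivals. On the other hand, our prices have no jumps and our utilities are finite at zero.

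Portfolio choice at Poisson times goes back to Rogers and Zane \cite{rz}, Matsumoto \cite{mat} and Pham and Tankov \cite{pt}. Gang and Kim \cite{gk} allow price-dependent intensities and transaction costs, and Kardaras and Platen \cite{kp} approximate no-short sale portfolios by simple strategies for general semimartingales. Hedging with a prescribed probability of success was developed by F\"ollmer and Leukert \cite{fl} and Bouchard, Elie and Touzi \cite{bet}. The closest limit theorem known to us is that of Cohen and Dolinsky \cite{cd}; see also \cite{dz}. They consider exponential indifference prices on a regular grid of $k$ dates, with risk aversion of order $k$, and obtain a volatility control problem. Random arrivals change both the scale and the limit, because one long wait is enough to produce a price gap. That long Poisson waits lead to the speed $\sqrt k$ was noticed for a covariance estimator in \cite{hy}, where there is no control. Our limit problem resembles the worst-case crash models of Hua and Wilmott \cite{hw}, Korn and Wilmott \cite{kw} and Lam and Liu \cite{ll}. There the admissible crashes are postulated, whereas here they are derived from the order flow.

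The proof of Theorem \ref{thmcap} needs no comparison principle. We show that the lower relaxed limit of the capitals, in the sense of Barles and Perthame \cite{bp}, is a supersolution. We then smooth an arbitrary supersolution and turn it into a hedging strategy, which keeps count of the budget consumed by past gaps. The estimates for a single waiting time adapt the bounds of Agmon \cite{agmon} and Carmona and Simon \cite{cs} for Schr\"odinger operators.

Section 2 sets up the model and proves these estimates. Section 3 solves the capital problem and computes the Black-Scholes example. Section 4 treats optimal investment.

\section{The illiquid market model and trading strategies}

Fix $T<\infty$. We work on a product probability space $(\Omega,\mathcal G,\Q)$ which carries a $d$-dimensional Brownian motion $W$, with augmented filtration $\F^W$, and an independent Poisson process $M$ of rate one. The interest rate is zero. The asset prices are $S^i=e^{Y^i}$, where
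\[
dY_t=\sigma(t,Y_t)\,dW_t-\tfrac12\,{\rm diag}(\sigma\sigma^\top)(t,Y_t)\,dt,\qquad Y_0=y_0 .
\]
The physical measure $\P$ has density $\mathcal E\big(\int(\sigma^{-1}b)(t,Y_t)\cdot dW_t\big)_T$, so that the returns have drift $b$ under $\P$. We assume:

\medskip
\noindent{\bf (HS)} $\sigma:[0,\infty)\times\R^d\to\R^{d\times d}$ is bounded with bounded derivatives of all orders, $\sigma\sigma^\top$ is uniformly elliptic, and $b$ is bounded and Borel.
\medskip

We write $\E$ for the expectation under $\Q$, $\Lc$ for the generator of $Y$ under $\Q$, and $P_{t,s}$ for its transition operators.

\begin{Remark}\label{remholder}{\rm The densities $d\P/d\Q$ and $d\Q/d\P$ have moments of all orders. By H\"older's inequality, for each $\beta\in(0,1)$ there is $C$ such that $\P[A]\le C\,\Q[A]^\beta$ and $\Q[A]\le C\,\P[A]^\beta$ for all events $A$.}
\end{Remark}

For $k\ge1$, quotes arrive at the jumps of $N_t=M\big(k\int_0^t\lambda(s,Y_s)ds\big)$, $t<T$. The liability is $g(Y_T)$. We assume:

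\medskip
\noindent{\bf (HN)} $\lambda(t,y)=\Lambda(t)\lambda_0(t,y)$, where $\Lambda:[0,T)\to(0,\infty)$ is continuous and nondecreasing, and $\lambda_0$ is Lipschitz, bounded and bounded away from zero on $[0,T]\times\R^d$.

\medskip
\noindent{\bf (HG)} $g:\R^d\to[0,\infty)$ is bounded and Lipschitz.
\medskip

These three assumptions are in force throughout. They cover constant intensities as well as the case $\int_0^T\Lambda=\infty$ considered in \cite{gps}. The frictionless price $u_0(t,\cdot)=P_{t,T}\,g$ is Lipschitz, uniformly in $t$.

Let $\tau_0=0$ and let $\tau_n$ be the $n$-th arrival time, with $\tau_n=T$ if there are fewer than $n$ arrivals. Set
\[
\Fc_n=\sigma\{(\tau_j,Y_{\tau_j}):j\le n\},\qquad R(v)=(e^{v_i}-1)_{1\le i\le d},\qquad Z_{n+1}=R(Y_{\tau_{n+1}}-Y_{\tau_n}).
\]
A strategy is any $\R^d$-valued $(\Fc_n)$-adapted sequence $(\alpha_n)$ of amounts invested in the assets. From a capital $x$ it generates the wealth
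\[
X_{\tau_0}=x,\qquad X_{\tau_{n+1}}=X_{\tau_n}+\alpha_n\cdot Z_{n+1},\qquad X_T=\liminf_n X_{\tau_n}.
\]
The \emph{default event} is
\[
D=\big\{\inf_n X_{\tau_n}<0\big\}\cup\big\{X_T<g(Y_T)\big\}.
\]
We write $\Q_{t,y}$ and $\E_{t,y}$ for the market started from $\tau_0=t$ and $Y_t=y$. The sequence $(\tau_n,Y_{\tau_n})$ is a Markov chain. Hence, given $\Fc_n$, the continuation of a strategy is a strategy in the market started from $(\tau_n,Y_{\tau_n})$. The letters $c,C$ denote positive constants which never depend on $k$ or on the starting point.

\begin{Remark}{\rm Between quotes we set $X_s=X_{\tau_n}+\alpha_n\cdot R(Y_s-Y_{\tau_n})$. Then
\begin{equation}\label{wealth}
dX_s=H_s\cdot\sigma(s,Y_s)\,dW_s,\qquad s<T,
\end{equation}
where $H^i_s=\alpha^i_nS^i_s/S^i_{\tau_n}$ for $\tau_n<s\le\tau_{n+1}$.}
\end{Remark}

We now introduce the \emph{Agmon metric} of the order flow,
\[
\varrho_t(y,z)=\inf\int_0^1\sqrt{2\lambda(t,\phi_s)}\;\big|\sigma^{-1}(t,\phi_s)\dot\phi_s\big|\,ds ,
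\]
where the infimum is over Lipschitz paths $\phi$ from $y$ to $z$. The function $\mu=\Lambda^{-1/2}$ extends to a continuous nonincreasing function on $[0,T]$. We have $\varrho_t=\hat\varrho_t/\mu(t)$, where $\hat\varrho$ is the metric built from $\lambda_0$. Minimizing geodesics exist, and
\begin{equation}\label{metric}
\begin{gathered}
c|v|\le\hat\varrho_t(y,y+v)\le C|v|,\\
|\hat\varrho_s(y',y'+v)-\hat\varrho_t(y,y+v)|\le C|v|\,(|s-t|+|y'-y|).
\end{gathered}
\end{equation}
The second line follows by translating a geodesic. To deal with unbounded $\Lambda$, we also use $\varrho^h_t=\hat\varrho_t/(\mu(t)+h)$ for $0<h\le1$. This is the metric of the intensity $\lambda^h=\lambda_0/(\mu+h)^2\le\lambda$, which is uniformly continuous, bounded and bounded away from zero.

\begin{Lemma}\label{lemstep}
{\rm (i)} Let $T'<T$ and $K,\delta>0$. For all large $k$, all $t\le T'$ and all $|z-y|\le K$,
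\[
\Q_{t,y}\big[\tau_1\le t+\delta,\ |Y_{\tau_1}-z|\le\delta\big]\ \ge\ e^{-\sqrt k(\varrho_t(y,z)+\delta)} .
\]
{\rm (ii)} Let $\theta$ be the first arrival time after $t+1/k$, or $T$ if there is none. For $0<h\le1$, $K>0$ and $0<\beta<1$,
\[
\E_{t,y}\big[e^{ck(\theta-t)}\big]\le C,\qquad \E_{t,y}\Big[\exp\big(\beta\sqrt k\,(\varrho^h_t(y,Y_\theta)\wedge K)\big)\Big]\le C .
\]
{\rm (iii)} $\Q_{t,y}[\alpha\cdot Z_1<0]\ge c$ for all $t<T$, $y\in\R^d$ and $\alpha\ne0$.
\end{Lemma}
{\bf Proof.} (i) Parametrize a minimizing geodesic $\phi:[0,\bar s]\to\R^d$ from $y$ to $z$ so that $\frac12|\sigma^{-1}(t,\phi)\dot\phi|^2=\lambda(t,\phi)$. Then $\bar s$ and $\dot\phi$ are uniformly bounded, and
\[
\int_0^{\bar s}\Big(\tfrac12|\sigma^{-1}(t,\phi)\dot\phi|^2+\lambda(t,\phi)\Big)ds=\varrho_t(y,z).
\]
Let $t'=t+\bar s/\sqrt k$ and $\vartheta_s=\sqrt k\,\sigma^{-1}(s,Y_s)\dot\phi(\sqrt k(s-t))\one_{\{s\le t'\}}$. Let $\tilde\Q$ be the measure under which $\tilde W=W-\int_t^\cdot\vartheta_s\,ds$ is a Brownian motion. Under $\tilde\Q$, the difference $Y_s-\phi(\sqrt k(s-t)\wedge\bar s)$ tends to zero in probability, uniformly on $[t,t'+1/k]$, and $\int\vartheta\cdot d\tilde W$ has variance $O(\sqrt k)$. Hence
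\[
\frac1{\sqrt k}\Big(\log\frac{d\Q}{d\tilde\Q}-k\int_t^{t'}\lambda(s,Y_s)ds\Big)+\varrho_t(y,z)\longrightarrow0
\]
in $\tilde\Q$-probability, uniformly in $(t,y,z)$. Given $W$, the probability that $t'<\tau_1\le t'+1/k$ is at least $c\exp(-k\int_t^{t'}\lambda(s,Y_s)ds)$. This proves (i).

(ii) The first bound holds because $\lambda$ is bounded below. The function $F=\varrho^h_t(y,\cdot)\wedge K$ is Lipschitz, and $\frac12|\sigma^\top(t,\cdot)DF|^2\le\lambda^h(t,\cdot)$ a.e. Let $f$ be its mollification at scale $A/\sqrt k$, so that $|f-F|\le CA/\sqrt k$, $|Df|\le C$ and $|D^2f|\le C\sqrt k/A$. For $G=e^{\beta\sqrt kf}$ we get, at time $s$,
\[
\Lc G\le k\big(\beta^2\lambda^h(s,\cdot)+C/A+o(1)\big)G,
\]
where $o(1)$ tends to zero uniformly as $s-t\to0$ and $k\to\infty$. Choose $A$ large and $\delta$ small, so that $\Lc G\le\beta k\lambda^hG$ for $t\le s\le t_2:=(t+\delta)\wedge T$ and large $k$. With $t_1=(t+1/k)\wedge T$, this gives $\E_{t,y}[G(Y_{t_1})]\le C$. Since $N$ has intensity $k\lambda\ge k\lambda^h$, It\^o's formula yields
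\[
\E_{t,y}[G(Y_{\theta\wedge t_2})]\le C+\beta\,\E_{t,y}\int_{t_1}^{\theta\wedge t_2}G(Y_s)\,dN_s\le C+\beta\,\E_{t,y}[G(Y_{\theta\wedge t_2})].
\]
As $G$ is bounded, the left side is at most $C/(1-\beta)$. The event $\{\theta>t_2\}$ contributes at most $Ce^{K\sqrt k-ck\delta}$ to the expectation in the statement. For bounded $k$ there is nothing to prove.

(iii) Let $\ell\le T-t$ be the largest number with $k\int_t^{t+\ell}\Lambda\le1$. Then $\Q_{t,y}[\tau_1\ge t+\ell\,|\,W]\ge c$. Since $\Lambda$ is nondecreasing, $\Q_{t,y}[\tau_1>t+j\ell]\le e^{-cj}$ for $j\ge1$. Take $|\alpha|=1$ and write $\xi=\alpha\cdot Z_1$ as a stochastic integral by \eqref{wealth}. Here $e^{-Y^*}\le|H|\le e^{Y^*}$ with $Y^*=\sup_{s\le T}|Y_s-y|$. The It\^o isometry and the Burkholder-Davis-Gundy inequality give $\E\xi=0$, $\E\xi^2\ge c\ell$ and $\E\xi^4\le C\ell^2$. We conclude from
\[
(\E\xi^2)^{3/2}(\E\xi^4)^{-1/2}\le\E|\xi|=2\E\xi^-\le2(\E\xi^2)^{1/2}\,\Q[\xi<0]^{1/2}.
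\]
\ep

Positions are unrestricted, so wealth may fall far below zero at default. The next lemma shows that this cannot be used to lower the initial capital.

\begin{Lemma}\label{lemzero}
Let $x\ge0$ and $\zeta=\inf\{s<T:X_s<0\}$. For every strategy,
\[
\Q_{t,y}[\zeta<T]\le C\,\Q_{t,y}[D]\qquad\mbox{and}\qquad x\ge u_0(t,y)-C\,\Q_{t,y}[D].
\]
\end{Lemma}
{\bf Proof.} If $\tau_n\le\zeta<\tau_{n+1}$, then $X_\zeta=0$ and $\alpha_n\ne0$. By the strong Markov property of $(Y,N)$ at $\zeta$ and Lemma \ref{lemstep} (iii), $X_{\tau_{n+1}}<0$ with conditional probability at least $c$. This is the first inequality. The process $X$ stopped at $\zeta$ is a nonnegative local martingale on $[t,T)$. Hence $x\ge\E_{t,y}[g(Y_T)\one_{D^c\cap\{\zeta\ge T\}}]$, which gives the second.
\ep

\section{Capital requirement problem and dynamic programming}

The capital required at confidence level $1-\eps$ is
\[
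p_k(\eps)=\inf\{x\ge0:\ \P[D]\le\eps\mbox{ for some strategy}\}.
\]
Let us first guess the limiting capital $u(t,y,r)$ for $\eps=e^{-r\sqrt k}$. By Remark \ref{remholder}, a bounded change of drift costs nothing on this scale. The investor should therefore superhedge the diffusion, and hold the amounts $Du$, the gradient of $u$ in $y$. By Lemma \ref{lemstep}, a gap from $y$ to $z$ has probability about $e^{-\sqrt k\varrho_t(y,z)}$. After such a gap she can accept a conditional default probability $e^{-\sqrt k(r-\varrho_t(y,z))}$.

This motivates the following definition. Let $0<\bar r\le\infty$. A function $w$ on $[0,T)\times\R^d\times(0,\bar r)$ is a \emph{supersolution} if it is bounded, lower semicontinuous, nondecreasing in $r$, and satisfies
\begin{align}
&w(t,\cdot,r)\ge P_{t,s}w(s,\cdot,r)\quad\mbox{for }t\le s<T,\qquad w(t,\cdot,r)\ge u_0(t,\cdot),\label{S1}\\
&w(t,y,r)+q\cdot R(z-y)\ge w\big(t,z,r-\varrho_t(y,z)\big)\quad\mbox{if }q\in D^-w(t,y,r),\ \varrho_t(y,z)<r.\label{S2}
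\end{align}
Here $q\in D^-w(t,y,r)$ means that $w(t,y+v,r)\ge w(t,y,r)+q\cdot v-o(|v|)$.

\begin{Theorem}\label{thmcap}
Assume {\bf (HS)}, {\bf (HN)} and {\bf (HG)}. There is a smallest supersolution $u$ on $[0,T)\times\R^d\times(0,\infty)$. It is continuous, and Lipschitz in $(y,r)$ for bounded $r$, uniformly in $t$. Set $u(\cdot,\cdot,0)=u_0$. If $\eps_k\to0$ and $k^{-1/2}\log(1/\eps_k)\to r\in[0,\infty)$, then
\[
p_k(\eps_k)\longrightarrow u(0,y_0,r).
\]
\end{Theorem}

\begin{Remark}\label{remldp}{\rm Suppose that $x=u(0,y_0,r)$ for exactly one $r>0$. Applying the theorem on both sides of $r$ gives the decay rate of the smallest default probability attainable from the capital $x$:
\[
\lim_{k\to\infty}\frac1{\sqrt k}\log\inf_\alpha\P[D]=-r .
\]}
\end{Remark}

\subsection{Regularity and smoothing of supersolutions}

In this subsection $\bar r$ is finite and the constants may depend on it. We fix $K$ such that $|z-y|\le K$ whenever $\hat\varrho_t(y,z)\le(\mu(0)+1)\bar r$.

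\begin{Lemma}\label{lemlip}
There are constants $A,L,C$ with the following properties.

\noindent{\rm (i)} Every supersolution dominates a supersolution which is $L$-Lipschitz in $y$ and at most $u_0+A\mu(t)r$.

\noindent{\rm (ii)} Let $w$ be a supersolution which is $L$-Lipschitz in $y$. For $q\in D^-w(t,y,r)$, $0\le\ell<r$ and $|z-y|\le K$,
\begin{equation}\label{star}
w(t,y,r)+q\cdot R(z-y)\ge w(t,z,r-\ell)-C\big(\hat\varrho_t(y,z)-\mu(t)\ell\big)^+ .
\end{equation}
Moreover $w_\vartheta(t,y,r)=w(t,y,\vartheta r)+C\mu(0)(1-\vartheta)r$ is a supersolution for $0<\vartheta<1$.
\end{Lemma}
{\bf Proof.} (i) For $|z-y|\le K$,
\[
u_0(t,y)+Du_0(t,y)\cdot R(z-y)-u_0(t,z)\ge-C|z-y|\ge-A\mu(t)\varrho_t(y,z).
\]
As $\mu$ is nonincreasing, $u_0+A\mu(t)r$ is a supersolution. The minimum of two supersolutions is a supersolution, because a subgradient of the minimum is a subgradient of the function which attains it. So we may assume $u_0\le w\le u_0+A\mu(t)r$.

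Let $0\ne q\in D^-w(t,y,r)$. Put $\kappa=c\mu(t)r$ and define $z$ by $R(z-y)=-\kappa q/|q|$. For $c$ small enough, $|z-y|\le2\kappa$ and $\varrho_t(y,z)<r$. Then \eqref{S2} gives
\[
\kappa|q|\le w(t,y,r)-u_0(t,z)\le A\mu(t)r+C\kappa ,
\]
so $|q|\le L:=A/c+C$. A finite lower semicontinuous function on $\R^d$ whose subgradients are all bounded by $L$ is $L$-Lipschitz \cite[Ch.~1, Theorem 7.3]{clsw}.

(ii) If $\varrho_t(y,z)\le\ell$, use \eqref{S2} and monotonicity in $r$. Otherwise, apply \eqref{S2} at the point $z'$ of a geodesic from $y$ to $z$ with $\varrho_t(y,z')=\ell$. Then use $|z-z'|\le C(\hat\varrho_t(y,z)-\mu(t)\ell)$, together with $|q|\le L$ and the Lipschitz property of $w$. For the last claim, apply \eqref{star} with $\vartheta r$ in place of $r$ and $\ell=\vartheta\varrho_t(y,z)$.
\ep

The inequalities \eqref{S1} and \eqref{S2} are linear, so one can hope to smooth a supersolution by averaging, in the spirit of Krylov \cite{kry}. We average along the diffusion itself.

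\begin{Lemma}\label{lemsmooth}
Let $w$ be a supersolution which is $L$-Lipschitz in $y$. For small $h>0$ there is a Borel function $\psi=\psi^h\ge0$ on $[0,T]\times\R^d\times(0,\bar r)$, nondecreasing in $r$ and $C^{1,2}$ in $(t,y)$, such that $\psi$, $\partial_t\psi$ and $D^2\psi$ are bounded, $|D\psi|\le2L$, and
\begin{align}
&\partial_t\psi+\Lc\psi\le0,\qquad \psi(T,\cdot,r)\ge g,\label{C1}\\
&\psi(t,y,r)+D\psi(t,y,r)\cdot R(z-y)\ge\psi\big(t,z,r-\varrho^h_t(y,z)\big)\quad\mbox{if }\varrho^h_t(y,z)<r.\label{C2}
\end{align}
As $h\to0$, we have $\psi^h\le w+o(1)$ uniformly on $\{t\le T-2h\}$. If $w$ is Lipschitz in $r$, so is $\psi$.
\end{Lemma}
{\bf Proof.} Let $\varphi$ be a smooth probability density supported in $[h/2,h]$ with $\int|\varphi'|\le C/h$. Write $\bar s=s\wedge(T-h)$, and set
\[
\psi_1(t,y,r)=\int\varphi(s-t)\,m(s)\,ds,\qquad m(s)=P_{t,s}w(\bar s,\cdot,r)(y).
\]
Since $s-t\ge h/2$, the bounds on the fundamental solution \cite[Ch.~1]{fri} give the stated smoothness. By the backward equation,
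\[
(\partial_t+\Lc)\psi_1=-\int\varphi'(s-t)\,m(s)\,ds .
\]
If $t\le T-2h$, then $m$ is nonincreasing on $[t,t+h]$ by \eqref{S1}, and the right side is nonpositive. If $t>T-2h$, let $t_*=t\vee(T-h)$. On $[t,t+h]$, the function $m$ differs by at most $C\sqrt h$ from the nonincreasing function $m(\cdot\wedge t_*)$, so the right side is at most $C/\sqrt h$. Also $\psi_1(T,\cdot,r)\ge g-C\sqrt h$, since $w\ge u_0$. Hence $\psi_1+\chi(t)$ satisfies \eqref{C1} for some nonincreasing $C^1$ function $\chi$ with $0\le\chi\le C\sqrt h$.

Now let $\ell=\varrho^h_t(y,z)<r$ and $v=z-y$. Then $|v|\le C\ell$ and $\hat\varrho_t(y,z)=(\mu(t)+h)\ell$. Let $Y^y$ start from $y$ at time $t$, and let $h/2\le s-t\le h$. Since $Y^y_s$ has a density, $w(\bar s,\cdot,r)$ is a.s.\ differentiable at $Y^y_s$. By \eqref{star}, \eqref{metric} and $|\bar s-t|\le h$,
\[
w(\bar s,Y^y_s,r)+Dw(\bar s,Y^y_s,r)\cdot R(v)\ge w(\bar s,Y^y_s+v,r-\ell)-C\ell\big(h+|Y^y_s-y|+|\mu(\bar s)-\mu(t)|\big).
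\]
The Jacobian $J$ of $y\mapsto Y^y_s$ satisfies $\E|J-I|\le C\sqrt h$. Therefore
\[
\E|Y^z_s-Y^y_s-v|\le C\sqrt h\,|v|,\qquad |DP_{t,s}f(y)-\E[Df(Y^y_s)]|\le CL\sqrt h
\]
for every $L$-Lipschitz $f$. Take expectations and integrate in $s$. We find that $\psi_1$ satisfies \eqref{C2} up to an error $\omega(h)\ell$, where $\omega(h)\to0$. Thus $\psi=\psi_1+\chi(t)+\omega(h)r$ satisfies \eqref{C1} and \eqref{C2}, and $|D\psi|\le2L$ for small $h$. Finally $\psi_1\le w$ for $t\le T-2h$ by \eqref{S1}.
\ep

\subsection{Construction of a supersolution}

For $t<T$ and $r>0$, let
\[
v_k(t,y,r)=\inf\{x\ge0:\ \Q_{t,y}[D]\le e^{-r\sqrt k}\mbox{ for some strategy}\}\ \in\ [0,\sup g].
\]
Let $\underline u(t,y,r)$ and $\overline u(t,y,r)$ be the lower and upper limits of $v_k(t',y',r')$ as $k\to\infty$ and $(t',y',r')\to(t,y,r)$. The function $\underline u$ is bounded, lower semicontinuous and nondecreasing in $r$. We show that it is a supersolution.

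Call a state $(t,y,x,\alpha)$ \emph{$(k,r)$-safe} if some strategy with capital $x$ and first position $\alpha$ has $\Q_{t,y}[D]\le e^{-r\sqrt k}$.

\begin{Lemma}\label{lemsafe}
Let $r_k\to r>0$.

\noindent{\rm (i)} For $T'<T$ there is $C$ such that, for large $k$, every $(k,r_k)$-safe state with $t\le T'$ satisfies $|\alpha|\le Cx$.

\noindent{\rm (ii)} If $(k,r_k)$-safe states converge along a subsequence to $(t,y,x,\alpha)$ with $t<T$, then $x+\alpha\cdot R(z-y)\ge\underline u(t,z,r-\varrho_t(y,z))$ whenever $\varrho_t(y,z)<r$.
\end{Lemma}
{\bf Proof.} (i) For $\alpha\neq0$, define $z$ by $R(z-y)=-\kappa\alpha/|\alpha|$, where $\kappa$ is a constant so small that $\varrho_t(y,z)\le r/2$. By Lemma \ref{lemstep} (i), $\alpha\cdot Z_1\le-\kappa|\alpha|/2$ with probability at least $e^{-3r\sqrt k/4}$. Safety then forces $\kappa|\alpha|/2\le x$.

(ii) Denote the states by $(t_k,y_k,x_k,\alpha_k)$, and suppose that the inequality fails at $z$. Write $\ell=\varrho_t(y,z)$. By the definition of $\underline u$, there is $\delta>0$ such that, for large $k$ in the subsequence,
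\[
x_k+\alpha_k\cdot R(z'-y_k)<v_k(t',z',r-\ell-3\delta)\quad\mbox{for }|t'-t|\le2\delta,\ |z'-z|\le\delta .
\]
Condition on $\Fc_1$ and use Lemma \ref{lemstep} (i). The default probability is at least
\[
e^{-\sqrt k(\ell+\delta+o(1))}\,e^{-\sqrt k(r-\ell-3\delta)},
\]
which contradicts safety.
\ep

The next lemma produces a continuous-time strategy from a sequence of safe ones. As in Section 4 of \cite{gps}, the information carried by the arrival times is removed by conditioning on the price path.

\begin{Lemma}\label{lemlimit}
Along a subsequence, let $(t_k,y_k,x_k,r_k)\to(t,y,x,r)$ with $t<T$ and $r>0$. Consider strategies started from $(t_k,y_k,x_k)$, with wealth $X^k$ and default events $D_k$ such that $\Q[D_k]\le e^{-r_k\sqrt k}$. Let $Y$ start from $(t,y)$. There is an $\F^W$-predictable process $H$, square integrable on $[t,T']$ for each $T'<T$, whose wealth \eqref{wealth} from the capital $x$ satisfies, for a.e.\ $(s,\omega)$,
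\begin{equation}\label{gap}
X_s+H_s\cdot R(z-Y_s)\ge\underline u\big(s,z,r-\varrho_s(Y_s,z)\big)\quad\mbox{for all }z\mbox{ with }\varrho_s(Y_s,z)<r.
\end{equation}
Moreover, there are random variables $\tilde X^k_T\ge0$ with $\E[\tilde X^k_T]\le x_k$ and $\Q[\tilde X^k_T\ne X^k_T]\to0$, such that some forward convex combinations of $\E[\tilde X^k_T|W]$ converge a.s.\ to a limit $\xi\le X_T:=\lim_{s\uparrow T}X_s$.
\end{Lemma}
{\bf Proof.} Let $Y^k$ start from $(t_k,y_k)$, and let $\zeta_k$ be the first of the following three times:
\begin{enumerate}
\item the first $\tau_n$ at which $\Q[D_k|\Fc_n]>ke^{-r_k\sqrt k}$;
\item the first time at which $X^k$ becomes negative;
\item the first time at which $Y^k$ is at distance one from its last quoted value.
\end{enumerate}
Then $\Q[\zeta_k<T]\to0$, by Doob's inequality, Lemma \ref{lemzero}, and the fact that the longest wait tends to zero in probability. At each $\tau_n<\zeta_k\wedge T$ the state is a.s.\ $(k,r'_k)$-safe, where $r'_k=r_k-k^{-1/2}\log k$.

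Let $\tilde X^k\ge0$ be the wealth stopped at $\zeta_k$, and $\tilde H^k$ its integrand, extended by $x_k$ and $0$ before $t_k$. The process $\tilde X^k$ is a supermartingale, and we let $\tilde X^k_T$ be its limit. By Lemma \ref{lemsafe} (i), $|\tilde H^k_s|\le C\sup_{s'\le s}\tilde X^k_{s'}$ for $s\le T'$. By the Burkholder-Davis-Gundy and Gronwall inequalities, $\tilde X^k_s$ and $\tilde H^k_s$ are bounded in $L^4$, uniformly in large $k$ and $s\le T'$. Since $Y^k\to Y$ in $L^4$,
\begin{equation}\label{approx}
\tilde X^k_s-x-\int_t^s\tilde H^k_{s'}\cdot\sigma(s',Y_{s'})\,dW_{s'}\longrightarrow0\quad\mbox{in }L^2,\mbox{ uniformly for }t\le s\le T'.
\end{equation}
Conditioning on $W$ amounts to integrating out $M$. It commutes with this stochastic integral and yields $\F^W$-predictable integrands. By weak compactness, Mazur's lemma and a diagonal argument, forward convex combinations of $\E[\tilde H^k|W]$ converge to some $H$ in $L^2([t,T']\times\Omega)$ for every $T'<T$. By \eqref{approx}, the same combinations of $\E[\tilde X^k_s|W]$ converge to $X_s\ge0$.

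A sequence of nonnegative variables bounded in $L^1$ has a.s.\ convergent forward convex combinations \cite[Lemma A1.1]{ds}. So we may assume that the combinations of $\E[\tilde X^k_T|W]$ converge to some $\xi$. The supermartingale property and Fatou's lemma give $\E[\xi|\Fc^W_s]\le X_s$. Letting $s\uparrow T$ gives $\xi\le X_T$.

It remains to prove \eqref{gap}. Fix $s\in(t,T)$ and $z$, and consider the $W$-measurable convex function
\[
F(x',\alpha)=\big(\underline u(s,z,r-\varrho_s(Y_s,z))-x'-\alpha\cdot R(z-Y_s)\big)^+\one_{\{\varrho_s(Y_s,z)<r\}} .
\]
Every subsequence has a further subsequence along which, almost surely, $\zeta_k\ge T$ eventually, and the time and log-price of the last quote before $s$ tend to $(s,Y_s)$. By Lemma \ref{lemsafe} (ii), $F$ then vanishes at each finite limit point of $(\tilde X^k_s,\tilde H^k_s)$. With the $L^4$ bound, this shows that $F(\tilde X^k_s,\tilde H^k_s)\to0$ in $L^1$. By convexity, the same holds after conditioning on $W$ and taking convex combinations. Integrating in $s$, we obtain \eqref{gap} a.e.\ for all rational $z$. It extends to all $z$ by lower semicontinuity.
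\ep

We record two consequences of \eqref{gap}. Taking $z=Y_s$ and using lower semicontinuity in $s$, we get $X_s\ge\underline u(s,Y_s,r)$ for all $s\in[t,T)$, a.s. Since $\underline u\ge0$, we also get $|H_s|\le CX_s$ a.e.\ on $[t,T']$, with $C$ depending on $T'$ and $r$.

\begin{Proposition}\label{propsuper}
The function $\underline u$ is a supersolution.
\end{Proposition}
{\bf Proof.} By the definition of $\underline u$, Lemma \ref{lemlimit} applies with $x=\underline u(t,y,r)$. Hence $x=\E[X_s]\ge\E[\underline u(s,Y_s,r)]$ for $t\le s<T$. Lemma \ref{lemzero} gives $\underline u\ge u_0$. This proves \eqref{S1}.

For \eqref{S2} we use a change of drift, as in stochastic target problems \cite{st}. Let $q\in D^-\underline u(t,y,r)$ and $e=R(z-y)$, and suppose that
\[
x+q\cdot e+3\eta<\underline u\big(t,z,r-\varrho_t(y,z)\big)
\]
for some $\eta>0$. By \eqref{gap} and lower semicontinuity, there is a neighborhood $\mathcal V$ of $(t,y,x)$ such that
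\[
|H_s|\le C\quad\mbox{and}\quad H_s\cdot e\ge q\cdot e+\eta\qquad\mbox{a.e.\ on }\{(s,Y_s,X_s)\in\mathcal V\}.
\]
Fix a small $\kappa>0$. For $\delta>0$, let $\Q^\delta\sim\Q$ be the measure under which $\int\sigma\,dW$ has drift $-\kappa e/\delta$ on $[t,t+\delta]$. As $\delta\to0$ the martingale terms vanish. Hence, with $\Q^\delta$-probability tending to one, $(s,Y_s,X_s)$ stays in $\mathcal V$ on $[t,t+\delta]$ and
\[
Y_{t+\delta}=y-\kappa e+o(1),\qquad X_{t+\delta}\le x-\kappa(q\cdot e+\eta)+o(1).
\]
Since $X_{t+\delta}\ge\underline u(t+\delta,Y_{t+\delta},r)$ a.s., lower semicontinuity gives
\[
\underline u(t,y-\kappa e,r)\le\underline u(t,y,r)-\kappa\,q\cdot e-\kappa\eta
\]
for all small $\kappa$. This contradicts $q\in D^-\underline u(t,y,r)$.
\ep

\subsection{Verification and hedging strategies}

Let $\bar r<\infty$, and let $\psi=\psi^h$ be as in Lemma \ref{lemsmooth}. We define the \emph{$\psi$-hedge} with budget $r\in(0,\bar r)$ and threshold $\delta\in(0,1\wedge\bar r)$, started at time $t$. It rebalances at the dates
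\[
\theta_0=t,\qquad \theta_{j+1}=\mbox{the first arrival time after }\theta_j+1/k,\mbox{ or $T$ if there is none},
\]
and keeps the numbers of shares fixed in between. There are at most $kT+1$ steps. Let $\ell_{j+1}=\varrho^h_{\theta_j}(Y_{\theta_j},Y_{\theta_{j+1}})$, and call the step \emph{large} if $\ell_{j+1}>\delta$ and \emph{small} otherwise. Only large steps are charged to the budget:
\[
r_0=r,\qquad r_{j+1}=r_j-\ell_{j+1}\one_{\{\ell_{j+1}>\delta\}} .
\]
At $\theta_j$ the investor holds the amounts $D\psi(\theta_j,Y_{\theta_j},r_j)$ if $r_j>0$, and nothing otherwise.

By Lemma \ref{lemstep} (ii) and the exponential martingale inequality, for each fixed $\delta'>0$,
\begin{equation}\label{regular}
\Q_{t,y}\Big[\exists j:\ \theta_{j+1}-\theta_j>\delta'\ \mbox{ or }\sup_{0\le s\le1/k}|Y_{\theta_j+s}-Y_{\theta_j}|>\delta'\Big]\le Cke^{-ck}.
\end{equation}

\begin{Proposition}\label{propverif}
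Let $\eta>0$ and $0<\beta<1$. There are $\delta$ and $C$ such that, for all large $k$, all $(t,y,r)\in[0,T)\times\R^d\times(0,\bar r)$ and all $x\ge\psi(t,y,r)+\eta$, the $\psi$-hedge satisfies $\Q_{t,y}[D]\le Ce^{-\beta r\sqrt k}$.
\end{Proposition}
{\bf Proof.} Write $\E_j$ for the conditional expectation at $\theta_j$, and abbreviate $\ell=\ell_{j+1}$ and $\Delta=\theta_{j+1}-\theta_j$. Lemma \ref{lemstep} (ii), with some $\beta'\in(\beta,1)$, gives for large $k$
\[
\E_j\Big[\exp\big(\beta\sqrt k(\ell\wedge\bar r)\one_{\{\ell>\delta\}}\big)\Big]\le1+Ce^{-(\beta'-\beta)\delta\sqrt k}\le1+\frac1k .
\]
By Markov's inequality, the probability that some $r_j$ is nonpositive is at most $Ce^{-\beta r\sqrt k}$.

As long as $r_j>0$, consider the surplus $X_{\theta_j}-\psi(\theta_j,Y_{\theta_j},r_j)$, which starts above $\eta$. By \eqref{C2}, a large step with $r_{j+1}>0$ lowers it by at most $\|\partial_t\psi\|_\infty\Delta$. There are at most $\bar r/\delta$ such steps. By \eqref{regular}, they cost at most $\eta/4$ in total, outside an event of probability $Cke^{-ck}$.

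A small step lowers the surplus by
\[
\xi=\psi(\theta_{j+1},Y_{\theta_{j+1}},r_j)-\psi(\theta_j,Y_{\theta_j},r_j)-D\psi(\theta_j,Y_{\theta_j},r_j)\cdot R(Y_{\theta_{j+1}}-Y_{\theta_j}).
\]
By \eqref{C1} and the martingale property of $S$, we have $\E_j[\xi]\le0$. Also $\E_j[\xi^2]\le C$, and a large step has probability at most $Ce^{-c\sqrt k}$. So $\xi'=\xi\one_{\{\ell\le\delta\}}$ satisfies $\E_j[\xi']\le Ce^{-c\sqrt k}$. By Taylor's formula, $|\xi'|\le C_1(\ell^2+\Delta)\one_{\{\ell\le\delta\}}$, where $C_1$ does not depend on $\delta$. Put $\gamma=4\bar r\sqrt k/\eta$, and fix $\delta$ so that $C_1\delta\gamma\le\sqrt k/8$. For large $k$, Lemma \ref{lemstep} (ii) and the Cauchy-Schwarz inequality give
\[
\E_j\big[\xi'^2e^{\gamma|\xi'|}\big]\le\frac C{k^2}\,\E_j\big[e^{\sqrt k(\ell\wedge1)/4+ck\Delta/2}\big]\le\frac C{k^2}.
\]
Since $e^a\le1+a+a^2e^{|a|}$, we get $\E_j[e^{\gamma\xi'}]\le1+C/k$. By the maximal inequality for nonnegative supermartingales, the probability that the cumulated cost of the small steps ever exceeds $\eta/4$ is at most $Ce^{-\gamma\eta/4}=Ce^{-\bar r\sqrt k}$.

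Outside these events the surplus stays above $\eta/2$. Thus $X_{\theta_j}\ge\eta/2$ for all $j$, and $X_T\ge g(Y_T)$. A quote at which the investor does not rebalance lies within $1/k$ of the previous $\theta_j$. Since $|D\psi|\le2L$, her wealth is positive at these quotes too, outside the event in \eqref{regular} for $\delta'$ small.
\ep

\noindent{\bf Proof of Theorem \ref{thmcap}.} We claim that $\overline u\le w$ for every supersolution $w$. Fix $0<r<r'<\bar r<\infty$. By Lemma \ref{lemlip} (i), we may assume that $w$ is $L$-Lipschitz in $y$. Apply Lemma \ref{lemsmooth} to $w_\vartheta$ with $\vartheta=r/r'$, and Proposition \ref{propverif} with budget $r'$ and $\beta r'>r$. This gives $\overline u(t,y,r)\le\psi^h(t,y,r')+\eta$. Letting $\eta,h\to0$, we obtain
\[
\overline u(t,y,r)\le w_\vartheta(t,y,r')\le w(t,y,r)+C(r'-r),
\]
and the claim follows as $r'\downarrow r$.

By Proposition \ref{propsuper} we may take $w=\underline u$. Hence $u:=\underline u=\overline u$ is continuous, is the limit of $v_k$, and is the smallest supersolution for each $\bar r$. By minimality and Lemma \ref{lemlip}, for $r<\bar r$ it is $L$-Lipschitz in $y$ and satisfies
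\begin{equation}\label{sandwich}
u_0\le u\le u_0+A\mu(t)r .
\end{equation}
The inequality $u\le u_\vartheta$ shows that it is Lipschitz in $r$.

If $0<r_1<r<r_2$, Remark \ref{remholder} gives $v_k(0,y_0,r_1)\le p_k(\eps_k)\le v_k(0,y_0,r_2)$ for large $k$. This proves the convergence for $r>0$. For $r=0$, the upper bound follows from the right inequality and \eqref{sandwich}, and the lower bound from Lemma \ref{lemzero}.
\ep

\begin{Remark}{\rm If $\Lambda(t)\to\infty$ at the horizon, \eqref{sandwich} shows that $u(t,\cdot,r)\to g$ as $t\uparrow T$. For a bounded intensity the terminal value can be strictly larger than $g$, as the next example shows. This is analogous to the face-lift under portfolio constraints of Broadie, Cvitani\'c and Soner \cite{bcs}.}
\end{Remark}

\subsection{Example: puts and calls in the Black-Scholes model}

Let ${\rm BS}(s,v)$ be the Black-Scholes price of the put with strike $K$, for the spot price $s$ and the total variance $v$.

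\begin{Theorem}\label{thmput}
Let $d=1$, let $\sigma$ and $\lambda$ be positive constants, and let $g(y)=(K-e^y)^+$. With $\rho=r\sigma/\sqrt{2\lambda}$,
\[
u(t,y,r)=\int_0^\infty{\rm BS}\big(e^y,\ \sigma^2(T-t)+8\sinh^2(\rho/2)\,v\big)\,e^{-v}\,dv .
\]
\end{Theorem}
{\bf Proof.} By scaling we take $K=1$. Put $B=e^\rho$, $\nu=B/(B-1)$, $\vartheta=(B-1)/(B+1)$, and
\[
f_\rho(s)=1-s+\vartheta s^\nu\quad(s\le1),\qquad f_\rho(s)=\vartheta s^{1-\nu}\quad(s\ge1).
\]
This function is bounded and $C^1$, and solves $s^2f''=\nu(\nu-1)(f-(1-s)^+)$. By the Feynman-Kac formula it is the put price for an exponential total variance with mean $2/(\nu(\nu-1))=8\sinh^2(\rho/2)$. This is the randomized put of Carr \cite{carr}. We must therefore show that $u$ equals $w(t,y,r):=\E_{t,y}[f_\rho(S_T)]$.

\emph{Lower bound.} Fix $t$ and let $f(s)=u(t,\log s,r)$. We have $u\ge u_0\ge g$ by Jensen's inequality. Letting $z-y\to\pm\rho$ in \eqref{S2} gives, for a.e.\ $s$,
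\[
f+(B-1)sf'\ge0,\qquad f-(1-1/B)sf'\ge1-s/B .
\]
Eliminating $f'$ and letting $s\to1$ yields $f(1)\ge\vartheta$. The first inequality says that $s^{\nu-1}f$ is nondecreasing, and the second that $s^{-\nu}(f+s-1)$ is nonincreasing. Hence $f\ge f_\rho$. As this holds at every time, \eqref{S1} gives $u\ge w$.

\emph{Upper bound.} It suffices to check that $w$ satisfies \eqref{S2}, the other properties of a supersolution being clear. By linearity and scale invariance, this follows from
\begin{equation}\label{tangent}
f_\rho(s)+(m-1)sf'_\rho(s)\ge f_{\rho-|\log m|}(sm),\qquad s>0,\quad 1/B<m<B .
\end{equation}
The map $f\mapsto sf(1/s)$ preserves order and tangent lines, and sends $f_\rho$ to $f_\rho+s-1$. So we may assume $1<m<B$. The parameters of $f_{\rho-\log m}$ are $\nu'=B/(B-m)>\nu$ and $\vartheta'=(B-m)/(B+m)$. Put $a=(Bm-1)/(B+1)$.

If $s\ge1$, then \eqref{tangent} reads $\frac{B-m}{B+1}s^{1-\nu}\ge\vartheta'(sm)^{1-\nu'}$, which is clear.

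If $sm\le1$, it reads $as^\nu\ge\vartheta'(sm)^{\nu'}$, and it is enough to have $a\ge\vartheta'm^\nu$. This is an equality at $m=1$, and
\[
\frac d{dm}\log\frac a{\vartheta'm^\nu}=\frac{2B}{B^2-m^2}-\frac{B(m-1)}{(B-1)m(Bm-1)}\ge\frac{2B}{B^2-1}-\frac1{B-1}>0 .
\]

If $s<1<sm$, put $\kappa=1/s\in(1,m)$. Then \eqref{tangent} reads
\[
\Phi(\kappa):=\kappa-m+a\kappa^{1-\nu}-\vartheta'm^{1-\nu'}\kappa^{\nu'}\ge0 .
\]
The two previous cases give $\Phi(1)\ge0$ and $\Phi(m)\ge0$. Moreover
\[
\Phi'(1)=\frac B{B+m}\Big(\frac{B^2-m^2}{B^2-1}-m^{-m/(B-m)}\Big)\ge0,
\]
because
\[
\log\frac{B^2-1}{B^2-m^2}\le\frac{m^2-1}{B^2-m^2}\le\frac{m-1}{B-m}\le\frac{m\log m}{B-m}.
\]
The function $\kappa^{1+\nu}\Phi''(\kappa)$ is decreasing. So for some $\kappa_0\in[1,m]$, $\Phi$ is convex and nondecreasing on $[1,\kappa_0]$ and concave on $[\kappa_0,m]$. Hence $\Phi\ge0$ on $[1,m]$.
\ep

\begin{Remark}{\rm The function $r\mapsto u(0,y_0,r)$ increases strictly from the Black-Scholes price to $K$. Remark \ref{remldp} thus gives the decay rate of the default probability for every capital between these two values. Taking the stock as num\'eraire turns a call into a multiple of a put on $1/S$. It leaves the default event unchanged and preserves our assumptions. The limiting capital for a call is therefore given by the same formula, with ${\rm BS}$ the call price.}
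\end{Remark}

\section{Convergence of optimal investment in the illiquid market}

The investor now maximizes the utility of her surplus, which is set to zero at default:
\[
V_k=\sup\Big\{\E^\P\big[U\big((X_T-g(Y_T))\one_{D^c}\big)\big]:\ X_0=x,\ \P[D]\le\eps_k\Big\}.
\]
We assume:

\medskip
\noindent{\bf (HU)} $U:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing and concave, and $U(x)\le C(1+x^p)$ for some $p\in(0,1)$. If $U$ is unbounded, the supremum is restricted to strategies with $|\alpha_n|\le k$ for all $n$.
\medskip

Some position limit is needed for unbounded $U$, already when $g=0$. Without one, the investor could place an arbitrarily large bet on an event of probability less than $\eps_k$, and $V_k$ would be infinite.

Let $\Ac_r(x)$ be the set of $\F^W$-predictable processes $H$, with $\int_0^{T'}|H_s|^2ds<\infty$ for all $T'<T$, whose wealth \eqref{wealth} from the capital $x$ satisfies, for a.e.\ $(s,\omega)$,
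\begin{equation}\label{gapu}
X_s+H_s\cdot R(z-Y_s)\ge u\big(s,z,r-\varrho_s(Y_s,z)\big)\quad\mbox{for all }z\mbox{ with }\varrho_s(Y_s,z)<r .
\end{equation}
Then $X_s\ge u_0(s,Y_s)\ge0$, so $X_T=\lim_{s\uparrow T}X_s$ exists and $X_T\ge g(Y_T)$.

\begin{Theorem}\label{thminv}
Assume {\bf (HS)}, {\bf (HN)}, {\bf (HG)} and {\bf (HU)}. If $k^{-1/2}\log(1/\eps_k)\to r\in(0,\infty)$ and $x>u(0,y_0,r)$, then
\[
V_k\longrightarrow V(r):=\sup_{H\in\Ac_r(x)}\E^\P\big[U(X_T-g(Y_T))\big].
\]
\end{Theorem}
{\bf Proof.} We first bound $V_k$ from above. We then create a margin in the constraint \eqref{gapu}, and use it to track a continuous strategy from the quotes alone.

\medskip
\noindent{\bf Step 1}: \emph{$\limsup V_k\le V(r)$.} Take nearly optimal strategies along a subsequence which attains the upper limit, and let $\Xi_k=(X^k_T-g(Y_T))\one_{D_k^c}$. By Remark \ref{remholder}, $\Q[D_k]\le e^{-r_k\sqrt k}$ for some $r_k\to r$.

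By H\"older's inequality and {\bf (HU)}, $U$ maps nonnegative families bounded in $L^1(\Q)$ to uniformly $\P$-integrable families. If $U$ is unbounded, the position limit makes $X^k$ a martingale with $\|X^k_T\|_{L^2(\Q)}\le Ck$, so that
\[
\E[\Xi_k]\le x-\E[X^k_T\one_{D_k}]\le x+Ck\,\Q[D_k]^{1/2}\le C .
\]
In all cases, $U(\Xi_k)$ is uniformly $\P$-integrable.

Lemma \ref{lemlimit} provides $H\in\Ac_r(x)$ and variables $\tilde X^k_T$. Let $\Xi'_k=\Xi_k\one_{\{\tilde X^k_T=X^k_T\}}$. Conditioning on $W$ is the same under $\P$ and $\Q$. So uniform integrability and Jensen's inequality give
\[
\E^\P[U(\Xi_k)]\le\E^\P\big[U(\E[\Xi'_k|W])\big]+o(1).
\]
Moreover, $\E[\Xi'_k]\le x$ and
\[
\Xi'_k\le\tilde X^k_T-g(Y_T)+\|g\|_\infty\one_{D_k\cup\{\tilde X^k_T\ne X^k_T\}} .
\]
Form the convex combinations of Lemma \ref{lemlimit} for the variables $\E[\Xi'_k|W]$. Along a subsequence, their upper limit is a.s.\ at most $X_T-g(Y_T)$. Concavity and uniform integrability yield $\limsup V_k\le\E^\P[U(X_T-g(Y_T))]$.

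\medskip
\noindent{\bf Step 2}: \emph{creating a margin.} Let $H\in\Ac_r(x)$ and $x_0=u(0,y_0,r)<x$. By Lemma \ref{lemlimit}, there is $H^0\in\Ac_r(x_0)$. From the capital $x$, the strategy $(1-\kappa)H+\kappa H^0$ satisfies \eqref{gapu} with the margin $\kappa(x-x_0)$. By concavity, its expected utility is at least $1-\kappa$ times that of $H$. We may therefore assume that \eqref{gapu} holds with $5\eta$ added to the right side, for some $\eta>0$.

Fix $\bar r=r+1$, $T'\in(0,T)$ and $m>x$, and let $T_m=T'\wedge\inf\{s:X_s\ge m\}$. Then $H$ is essentially bounded on $[0,T_m]$. Let $\psi=\psi^h$ be built from $u$ by Lemma \ref{lemsmooth}. If $r'>r$ is close to $r$ and $h$ is small, then a.e.\ on $[0,T_m]$,
\begin{equation}\label{margin}
X_s+H_s\cdot R(z-Y_s)\ge\psi\big(s,z,r'-\varrho^h_s(Y_s,z)\big)+4\eta\quad\mbox{if }\varrho^h_s(Y_s,z)<r' .
\end{equation}
Indeed, apply \eqref{gapu} at the point $z'$ of a geodesic from $Y_s$ to $z$ with $\varrho_s(Y_s,z')=(r/r')\varrho^h_s(Y_s,z)$. We have $\varrho_s(z',z)\le\bar r\,(h/\mu(T')+1-r/r')$, which is small. Now \eqref{margin} follows, since $H$ is bounded, $u$ is Lipschitz in $(y,r)$, and $\psi\le u+o(1)$ on $[0,T']$. In particular, by continuity, $X_s\ge\psi(s,Y_s,r')+4\eta$ for all $s\le T_m$.

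Let $\theta_j$ be the dates of Section 3.3, with $\theta_0=0$. The filtration $\F^W$ is generated by $Y$. Hence $H\one_{[0,T_m]}$ is a limit in $ds\otimes\Q$-measure of uniformly bounded step processes whose values are continuous functions of finitely many past values of $Y$. Replace each of these values of $Y$ by the last quoted one, and use a diagonal argument. We obtain uniformly bounded positions $\tilde\alpha^k_j$, depending only on the quotes up to $\theta_j$, such that
\begin{equation}\label{cand}
\sum_j\tilde\alpha^k_j\one_{(\theta_j,\theta_{j+1}]}\longrightarrow H\one_{[0,T_m]}\quad\mbox{in }ds\otimes\Q\mbox{-measure}.
\end{equation}

\noindent{\bf Step 3}: \emph{$\liminf V_k\ge V(r)$.} Fix $r<r''<r'$. Call a position $\alpha$ \emph{acceptable} at $(s,y,x')$ if
\[
x'+\alpha\cdot R(z-y)\ge\psi\big(s,z,r''-\varrho^h_s(y,z)\big)+2\eta\quad\mbox{whenever }\varrho^h_s(y,z)<r''.
\]
This is a Borel condition, since $\psi$ is continuous. We define a strategy, with wealth $X^k$, in two phases. The first phase lasts as long as
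\[
\theta_j<T'\quad\mbox{and}\quad X^k_{\theta_j}\ge\psi(\theta_j,Y_{\theta_j},r'')+2\eta .
\]
In this phase the investor takes the position $\tilde\alpha^k_j$ if it is acceptable. Otherwise she takes $D\psi(\theta_j,Y_{\theta_j},r'')$, which is acceptable by \eqref{C2}. Let $\theta_J$ be the date at which the first phase ends; note that $J\ge1$. From then on she uses the $\psi$-hedge of Proposition \ref{propverif} with budget $r''-\ell_J$ if this is positive, and holds nothing otherwise.

We check the default probability. Outside the event in \eqref{regular}, for $\delta'$ small, there is no default before $\theta_J$, and $\theta_J<T$. If in addition $\ell_J<r''$, acceptability gives $X^k_{\theta_J}\ge\psi(\theta_J,Y_{\theta_J},r''-\ell_J)+\eta$. By Proposition \ref{propverif} and Lemma \ref{lemstep} (ii),
\[
\Q[D]\le Cke^{-ck}+C\sum_{j\le kT+1}\E\big[e^{-\beta\sqrt k(r''-\ell_j\wedge r'')}\big]\le Cke^{-\beta r''\sqrt k}.
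\]
With $\beta r''>r$, Remark \ref{remholder} shows that $\P[D]\le\eps_k$ for large $k$. The position limit can only be reached on the event in \eqref{regular}. We close the position if this happens, which affects neither this bound nor the limits in probability below.

We check the convergence of the wealth. Let $T^k=T_m\wedge\inf\{s:|X^k_s-X_s|\ge\eta\}$. All dates $\theta_j<T^k$ belong to the first phase. Suppose that \eqref{margin} holds at some $s\in(\theta_j,\theta_{j+1}]$ with $s\le T^k$. Since $r''<r'$, the position $\tilde\alpha^k_j$ is acceptable as soon as $(\theta_j,Y_{\theta_j},X_{\theta_j},\tilde\alpha^k_j)$ is within a fixed small distance of $(s,Y_s,X_s,H_s)$. The positions at the dates $\theta_j$ are bounded. So by \eqref{cand}, the integrand $H^k$ of $X^k$ satisfies $\int_0^{T^k}|H^k_s-H_s|^2ds\to0$ in probability. It follows that $\Q[T^k=T_m]\to1$ and $X^k_{T_m}\to X_{T_m}$ in probability.

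At all dates $\theta_j\ge T'$ the position is bounded by $2L$. Hence $\limsup_k\E|X^k_T-X^k_{T'}|^2\le C(T-T')$, where $C$ does not depend on $m$ or $T'$. For every $\kappa>0$ we obtain
\[
\limsup_k\Q\big[|X^k_T-X_T|>3\kappa\big]\le\Q[T_m<T']+\Q\big[|X_T-X_{T'}|>\kappa\big]+C(T-T')/\kappa^2 .
\]
The right side tends to zero as $m\to\infty$ and $T'\uparrow T$. A diagonal choice gives strategies, admissible for $V_k$, such that $X^k_T\to X_T$ in probability. Since $U$ is continuous and nonnegative, Fatou's lemma yields $\liminf V_k\ge\E^\P[U(X_T-g(Y_T))]$.
\ep

\begin{Remark}{\rm {\it The Merton problem.} If $g=0$, then $u=0$, and \eqref{gapu} says that $H_s=\pi_sX_s$ with
\[
\pi_s\in K_r(s,Y_s),\qquad K_r(t,y)=\{\pi\in\R^d:\ 1+\pi\cdot R(z-y)\ge0\mbox{ whenever }\varrho_t(y,z)\le r\}.
\]
These sets increase to $\R^d$ as $r\downarrow0$. As $r\uparrow\infty$ they decrease to the no-short sale set $K_\infty=\{\pi\ge0,\ \sum_i\pi_i\le1\}$. If $d=1$ and $b,\sigma,\lambda$ depend only on time, with $\sigma>0$, then $K_r(t)$ is the interval \eqref{interval}. For $U(x)=x^p/p$ with $0<p<1$, It\^o's formula then gives
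\[
V(r)=\frac{x^p}p\exp\Big(p\int_0^T\max_{\pi\in K_r(t)}\Big[\pi b(t)-\frac{1-p}2\,\pi^2\sigma^2(t)\Big]dt\Big).
\]
When the intensity explodes at the horizon, the constraint fades as $t\uparrow T$, for every finite $r$.}
\end{Remark}

\begin{Remark}{\rm {\it The endpoint $r=\infty$.} Let $g=0$, $x>0$ and $k^{-1/2}\log(1/\eps_k)\to\infty$, which includes $\eps_k=0$. Run the proof of Lemma \ref{lemlimit} with $r_k\to\infty$. The states are then safe at every fixed level, so $H$ satisfies \eqref{gapu} for every $r$. Step 1 thus bounds $\limsup V_k$ by the Merton value with constraint $K_\infty$. Conversely, a $K_\infty$-valued proportion can be approximated as in \eqref{cand} by $K_\infty$-valued proportions which depend only on the quotes. Stop these strategies if their wealth exceeds $k$ at a quote. They never default, and their wealth converges in probability. So $V_k$ tends to the no-short sale Merton value, which is the conclusion of \cite{gps} in the present model.}
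\end{Remark}

\end{document}
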